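# Hölder Continuity beyond Degree One Half for Parameterized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We study solutions of a variational inequality whose feasible set $\{x: G(x,u)\in Q\}$ depends on a parameter $u\in\mathbb R^d$. The operator is locally Lipschitz, $G$ is twice continuously differentiable, and $Q$ is an arbitrary closed convex set. For smooth data, Robinson's constraint qualification and quadratic growth of the regularized gap function are known to give upper Hölder continuity of degree $\frac12$, and this degree can be attained. We show that, for almost every $u$, the same two conditions give a degree strictly larger than $\frac12$. No fixed larger degree can be asserted. For every $\alpha\in(\frac12,1)$ we construct a nonmonotone variational inequality which satisfies both conditions, and whose solution has degree exactly $\alpha$, at every parameter in a ball. Finally, if the growth condition is uniform in $u$, then the modulus of continuity $\omega$ of the solution at any given parameter satisfies $\int_0(\omega(t)/\sqrt t)^{d+1}\,dt/t<\infty$. The power $d+1$ is sharp.

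*Key words:* variational inequalities; gap functions; quadratic growth condition; upper Hölder continuity; metric projections; hole filling; snowflake embeddings

*MSC2020 subject classification:* Primary: 90C31; secondary: 49J40

## 1. Introduction.

This paper is concerned with the generalized equations

$$F(x,u)-D_xG(x,u)^*\lambda=0,\qquad \lambda\in N_Q(G(x,u)),\tag{1.1}$$

with a parameter $u\in\mathbb R^d$. Two assumptions are in force throughout.

(A1) The mapping $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ is locally Lipschitz, and $G:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is twice continuously differentiable.

(A2) The set $Q\subset\mathbb R^m$ is closed and convex.

Let $\mathcal S(u)$ be the set of $x$ that satisfy (1.1) with some $\lambda$, and let $K(u):=\{x:G(x,u)\in Q\}$. Under Robinson's constraint qualification,

$$D_xG(x,u)\mathbb R^n+T_Q(G(x,u))=\mathbb R^m,\tag{1.2}$$

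system (1.1) is equivalent to the variational inequality $F(x,u)\in N_{K(u)}(x)$. Its regularized gap function (Auchmuty [2], Fukushima [6]) is

$$\gamma_\kappa(x,u):=\inf_{y\in K(u)}\left\{\langle F(x,u),x-y\rangle+\tfrac12\kappa\|x-y\|^2\right\}.\tag{1.3}$$

We call $(x_0,u_0)$ a *regular pair* if $x_0\in\mathcal S(u_0)$, condition (1.2) holds at $(x_0,u_0)$, and for every sufficiently large $\kappa$ there are $c>0$ and a neighborhood $N$ of $x_0$ such that

$$-\gamma_\kappa(x,u_0)\ge c\|x-x_0\|^2,\qquad\forall\,x\in K(u_0)\cap N.\tag{1.4}$$

The multifunction $\mathcal S$ is *locally upper Hölder of degree $\alpha$* at $u_0$ for $x_0$ if $\|x-x_0\|\le C\|u-u_0\|^\alpha$ for some $C$ and all $(x,u)$ near $(x_0,u_0)$ with $x\in\mathcal S(u)$.

Shapiro [16, Theorem 5.1] proved, for continuously differentiable $F$, that this property holds with $\alpha=\frac12$ at every regular pair. He also pointed out that the degree cannot be raised. (In [16] the infimum in (1.3) is restricted to a neighborhood of $x_0$. This has no effect for large $\kappa$ and $x$ near $x_0$.) A standard type of example is $F:=(0,-1)$ and $K(u):=\{x\in\mathbb R^2:x_2\ge|x_1^2-u|\}$. Here $(0,0)$ is a regular pair and $(\sqrt u,0)\in\mathcal S(u)$ for $u>0$.

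In this example a single parameter value is responsible for the loss of Lipschitz behavior. We ask what the growth of the gap function gives at a *typical* parameter. In particular, can the degree be $\frac12$ on a set of positive measure, and must the solution be differentiable somewhere?

The degree $\frac12$ is the usual conclusion for general moving constraints. It was obtained for strongly monotone problems by Yen [20], and for minimizers by Bonnans and Shapiro [4, Chapters 4 and 5]. It also appears in the full stability theory of Mordukhovich and Nghia [9] and, under weaker constraint qualifications, in Gfrerer and Klatte [7]. Failure of Lipschitz continuity around a particular parameter is exhibited in Robinson [12] and, recently, in Benko and Rockafellar [3].

For typical parameters, the closest result that we know is due to Ross and Witt Nyström [14]. They show that the minimizer of $f(\cdot,u)$ is differentiable almost everywhere if $f(x,u)+a\|u\|^2-b\|x\|^2$ is jointly convex for some $a\ge0$ and $b>0$. Condition (1.4) involves neither convexity nor monotonicity, and the answer under (1.4) turns out to be different.

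After some preparation in §2, we prove in §3 that, for $u_0$ outside a set of measure zero, every regular pair $(x_0,u_0)$ has a degree larger than $\frac12$. In §4 we show that each degree in $(\frac12,1)$ can be the exact degree at all parameters in a ball. Moreover, every Hölder mapping of such a degree occurs as a group of coordinates of a solution. In §5 we return to an individual parameter and assume that the growth condition is uniform in $u$. The rate $\sqrt t$ is then never attained, and we identify the attainable rates by an integral test that depends on $d$.

All norms are Euclidean. We write $T_K$ for the contingent cone and $N_K$ for its polar. The symbol $C$ stands for positive constants that may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. For an interval $J$, we denote by $|J|$ its length and by $3J$ the concentric interval three times as long. *Mollification at radius $r$* means convolution with a fixed smooth probability density, rescaled to have support in the ball of radius $r$.

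## 2. Preliminary results.

We need the dependence of the metric projection on the point and on the parameter. For a fixed parameter, the properties below are the familiar ones of prox-regular sets (Shapiro [15]). The use of convexity of an optimal value function is also classical, and it underlies [14].

**Lemma 2.1.** *Suppose that $\bar x\in K(\bar u)$ and (1.2) holds at $(\bar x,\bar u)$. Then there are open balls $O$ and $W$, centered at $\bar x$ and $\bar u$, with the following properties. For $(z,u)\in O\times W$, the point $z$ has a unique nearest point $P(z,u)$ in $K(u)$. The mapping $P$ is continuous, and*

$$v(z,u):=\operatorname{dist}(z,K(u))^2+\|u\|^2$$

*is Lipschitz on $O\times W$. Put*

$$\Delta(z,u,u'):=\left(\|P(z,u)-P(z,u')\|^2+\|u-u'\|^2\right)^{1/2}.$$

*For $z,z'\in O$, $u,u'\in W$, $\theta\in[0,1]$ and $u_\theta:=(1-\theta)u+\theta u'$, we have*

$$(1-\theta)v(z,u)+\theta v(z,u')-v(z,u_\theta)\ge\tfrac12\theta(1-\theta)\Delta(z,u,u')^2,\tag{2.1}$$

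$$\|P(z',u)-P(z,u)\|\le2\|z'-z\|,\tag{2.2}$$

$$|v(z',u)-v(z,u)-2\langle z-P(z,u),z'-z\rangle|\le\|z'-z\|^2.\tag{2.3}$$

*Moreover, $P(z,u)=x$ whenever $x\in K(u)\cap O$ and $z-x\in N_{K(u)}(x)$.*

**Proof.** By Robinson's stability theorem ([10], [4, Theorem 2.87]),

$$\operatorname{dist}(y,K(u))\le C\operatorname{dist}(G(y,u),Q)\tag{2.4}$$

for $(y,u)$ near $(\bar x,\bar u)$. Take $y\in K(u)$ and $y'\in K(u')$, with both pairs near $(\bar x,\bar u)$, and let $y_\theta:=(1-\theta)y+\theta y'$. Since $Q$ is convex and $DG$ is locally Lipschitz, there is a constant $\beta$ such that

$$e:=\operatorname{dist}(y_\theta,K(u_\theta))\le\beta\theta(1-\theta)\left(\|y-y'\|^2+\|u-u'\|^2\right).\tag{2.5}$$

Choose balls $O'$ and $W$ about $\bar x$ and $\bar u$ so small that $\beta(2\operatorname{diam}O'+e)\le\frac12$ whenever $y,y'\in O'$ and $u,u'\in W$. For $z\in O'$, expanding $(\|z-y_\theta\|+e)^2$ gives

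$$\operatorname{dist}(z,K(u_\theta))^2\le(1-\theta)\|z-y\|^2+\theta\|z-y'\|^2-\tfrac12\theta(1-\theta)\left(\|y-y'\|^2-\|u-u'\|^2\right).\tag{2.6}$$

By (2.4), we can shrink $W$ and choose $O\subset O'$ so that all nearest points in question lie in $O'$. Then (2.6) gives their uniqueness and (2.1). Also $\operatorname{dist}(P(z,u),K(u'))\le C\|u-u'\|$ by (2.4), so $v$ is Lipschitz.

Now let $u'=u$, $y=P(z,u)$ and $y'=P(z',u)$. Letting $\theta\downarrow0$ in (2.6), we get

$$\|z-y'\|^2\ge\|z-y\|^2+\tfrac12\|y-y'\|^2.$$

Adding the corresponding inequality for $z'$ yields (2.2). Continuity of $P$ follows from (2.1) and (2.2). With $k:=z'-z$, the last display also gives

$$\|z'-y'\|^2-\|z-y\|^2-2\langle z-y,k\rangle\ge\tfrac12\|y'-y\|^2-2\langle y'-y,k\rangle+\|k\|^2\ge-\|k\|^2.$$

The upper bound in (2.3) follows from $\|z'-y'\|\le\|z'-y\|$.

Finally, suppose that $z-x\in N_{K(u)}(x)$. Apply (2.5) to the points $x$ and $y=P(z,u)$, and let $\theta\downarrow0$. We obtain $\langle z-x,y-x\rangle\le\beta\|z-x\|\,\|y-x\|^2\le\frac14\|y-x\|^2$. Hence $\|z-y\|^2\ge\|z-x\|^2+\frac12\|y-x\|^2$, and so $y=x$. □

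The functions $v(z,\cdot)$ are convex and uniformly Lipschitz. Fix any selection $p(z,u)$ of their subgradients. It is bounded, and it satisfies

$$\langle p(z,u')-p(z,u),u'-u\rangle\ge\Delta(z,u,u')^2,\tag{2.7}$$

$$\langle p(z',u')-p(z,u),u'-u\rangle\ge-4\|z'-z\|^2.\tag{2.8}$$

Indeed, write $\Delta:=\Delta(z,u,u')$. From (2.1) we get $v(z,u')-v(z,u)\ge\langle p(z,u),u'-u\rangle+\frac12\Delta^2$, and (2.7) follows by symmetry. By the same inequality, the left side of (2.8) is at least

$$[v(z',u')-v(z',u)]-[v(z,u')-v(z,u)]+\tfrac12\Delta^2.$$

By (2.3), this is at least $\frac12\Delta^2-2\Delta\|z'-z\|-2\|z'-z\|^2\ge-4\|z'-z\|^2$.

Let $V$ be the open ball concentric with $O$ and of half its radius. Put $Z(x,u):=x+\kappa^{-1}F(x,u)$. We call $\kappa$ *admissible* if $Z(V\times W)\subset O$ and $\kappa^{-1}F$ has Lipschitz constant at most $\frac12$ on $V\times W$. All large $\kappa$ are admissible. For such $\kappa$ the residual

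$$R(x,u):=\|x-P(Z(x,u),u)\|$$

is continuous on $V\times W$, and by Lemma 2.1 it vanishes if $x\in\mathcal S(u)$. Note also that

$$-\gamma_\kappa(x,u)=\tfrac12\kappa\left[\|Z(x,u)-x\|^2-\operatorname{dist}(Z(x,u),K(u))^2\right].\tag{2.9}$$

**Lemma 2.2.** *Let $\kappa$ be admissible, $x\in V$, $u^*\in W$ and $x^*\in\mathbb R^n$.*

(i) *Suppose that $y:=P(Z(x,u^*),u^*)$ lies in $V$ and $-\gamma_\kappa(y,u^*)\ge c\|y-x^*\|^2$ with $c>0$. Then, for any $\ell\ge1+2\sqrt{\kappa/c}$,*

$$\|x-x^*\|\le\ell R(x,u^*).\tag{2.10}$$

(ii) *Suppose that (2.10) holds with $\ell\ge1$, and that $R(x,u)=0$ for some $u\in W$. Let $z:=Z(x,u)$. Then $\|x-x^*\|\le2\ell\Delta(z,u,u^*)$. If $x^*\in V$, then also $\|z-Z(x^*,u^*)\|\le4\ell\Delta(z,u,u^*)$.*

**Proof.** For (i), let $z:=Z(x,u^*)$ and $z':=Z(y,u^*)$. By (2.3), we have $\operatorname{dist}(z',K(u^*))^2\ge\|z'-y\|^2-2\|z'-z\|^2$. Hence (2.9) gives

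$$c\|y-x^*\|^2\le\kappa\|z'-z\|^2\le4\kappa R(x,u^*)^2,$$

and (2.10) follows. In (ii) we have $x=P(z,u)$. By (2.2),

$$R(x,u^*)\le\|P(z,u)-P(z,u^*)\|+\|u-u^*\|\le2\Delta(z,u,u^*).$$

It remains to use $\|z-Z(x^*,u^*)\|\le\frac32\|x-x^*\|+\frac12\|u-u^*\|$. □

Our examples will satisfy a stronger condition than (1.4).

**Definition 2.1.** A selection $\bar x(u)\in\mathcal S(u)$, defined near $u_0$, is *uniformly regular* at $u_0$ if (1.2) holds at $(\bar x(u_0),u_0)$ and, for every sufficiently large $\kappa$, there are $c>0$ and a neighborhood $N$ of $\bar x(u_0)$ such that, for all $u$ near $u_0$,

$$-\gamma_\kappa(x,u)\ge c\|x-\bar x(u)\|^2,\qquad\forall\,x\in K(u)\cap N.$$

**Lemma 2.3.** *Let $F$ be affine and independent of $u$, and let the sets $K(u)$ be convex. Suppose that, for all $(u,q)$ near $(u_0,0)$, the problem*

$$F(x)+q\in N_{K(u)}(x)\tag{2.11}$$

*has a unique solution $x(u,q)$, which is Lipschitz in $q$ uniformly in $u$. Suppose also that $\bar x(u):=x(u,0)$ is continuous and that (1.2) holds at each $(\bar x(u),u)$. Then $\bar x$ is uniformly regular at $u_0$.*

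**Proof.** Fix $\kappa>0$ and $x\in K(u)$, and let $y$ be the projection of $Z(x,u)$ onto $K(u)$. By convexity and (2.9), we have $-\gamma_\kappa(x,u)\ge\frac12\kappa\|x-y\|^2$. The point $y$ solves (2.11) with $q:=F(x)-F(y)+\kappa(x-y)$. Since projections onto convex sets are nonexpansive, $\|x-y\|\le C\|x-\bar x(u)\|$. Thus $q$ is small for $(x,u)$ near $(\bar x(u_0),u_0)$, and then $\|x-\bar x(u)\|\le\|x-y\|+C\|q\|\le C\|x-y\|$. □

## 3. Hölder continuity at almost every parameter.

The gain over degree $\frac12$ comes from comparing different scales along a line. By (2.7), the squared Hölder quotients at all scales below $t$ have a sum that is controlled by one increment of $p$ at scale $t$. By (2.8), these increments telescope along the line, up to squared quotients at scales above $t$. Small scales are therefore controlled by large ones, which forces geometric decay. This last step is the hole-filling device of elliptic regularity theory (Widman [19]).

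The next lemma carries this out on an arbitrary subset of a line. That generality is needed because (1.4) is assumed at one parameter at a time.

**Lemma 3.1.** *Let $E\subset[0,1)$, $z:E\to\mathbb R^n$, $L>0$ and $\mu\ge1$. Suppose that for each $u\in E$ we are given a function $p_u:[0,1]\to[-L,L]$ and a mapping $P_u$ from $[0,1]$ to a Euclidean space. Suppose that, for all $u,u'\in E$ and $s,s'\in[0,1]$,*

$$\|P_u(s)-P_u(s')\|^2\le(p_u(s)-p_u(s'))(s-s'),\tag{3.1}$$

$$\|z(u)-z(u')\|^2\le\mu\|P_u(u)-P_u(u')\|^2,\tag{3.2}$$

$$(p_{u'}(u')-p_u(s))(u'-s)\ge-4\|z(u)-z(u')\|^2.\tag{3.3}$$

*Put $\varepsilon:=(4\cdot10^4\mu)^{-1}$. Then $p_u(u+t)-p_u(u-t)=O(t^\varepsilon)$ as $t\downarrow0$, for all $u\in E$ outside a set of measure zero.*

**Proof.** By (3.1), each $p_u$ is nondecreasing. Extend $p_u$ and $P_u$ to $\mathbb R$ by their values at the endpoints. This preserves (3.1). For $k\ge0$, let $t_k:=2^{-k}$ and

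$$m_k(u):=p_u(u+t_k)-p_u(u-t_k),\qquad o_k(u):=\sup_{|s-u|\le t_k}\|P_u(s)-P_u(u)\|.$$

Let $\mathcal D_k$ be the family of half-open dyadic intervals of length $t_k$ that meet $E$. For $I\in\mathcal D_k$ define

$$m(I):=\sup_{u\in E\cap I}m_k(u),\qquad a(I):=\frac{(\operatorname{diam}z(E\cap3I))^2}{|I|}.$$

These numbers are finite by (3.1) and (3.2). Let $M_k$ and $A_k$ be their respective sums over $\mathcal D_k$.

*Step 1: small scales.* Write $q_k:=o_k(u)^2/t_k$ and $m_k:=m_k(u)$. From (3.1) we get $q_k\le m_k$ and

$$o_k(u)\le o_{k+1}(u)+\left(t_{k+1}(m_k-m_{k+1})\right)^{1/2}.$$

Since $(a+b)^2\le\frac32a^2+3b^2$, it follows that $q_k\le\frac34q_{k+1}+\frac32(m_k-m_{k+1})$. Summing from $k$ to $l$ and using $q_{l+1}\le m_{l+1}$, we obtain

$$\sum_{j\ge k}o_j(u)^2/t_j\le6m_k(u).\tag{3.4}$$

If $J\in\mathcal D_j$, $j\ge1$ and $u\in E\cap J$, then (3.2) gives $a(J)\le8\mu\,o_{j-1}(u)^2/t_{j-1}$. Consider a finite nested chain of distinct such intervals, all strictly inside some $I\in\mathcal D_k$. Choosing $u\in E$ in the smallest one, we see from (3.4) that their values $a(J)$ sum to at most $48\mu\,m(I)$. This applies to the intervals containing any given point $s\in I$. Integrating over $s$ and summing over $I$, we get

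$$\sum_{j>k}t_jA_j\le48\mu\,t_kM_k.\tag{3.5}$$

*Step 2: telescoping.* List $\mathcal D_k$ from left to right as $I_1,\dots,I_r$. Choose $u_i\in E\cap I_i$ and put $\pi_i:=p_{u_i}(u_i)$. Let $4\le i\le r-3$ and $u\in E\cap I_i$. Then $u_{i+3}-u>2t_k$, and (3.3) with $s=u+t_k$ gives

$$p_u(u+t_k)\le\pi_{i+3}+\frac{8\|z(u)-z(u_{i+3})\|^2}{u_{i+3}-u}.$$

Let $J_i^+$ be the smallest dyadic interval $J\supset I_i$ with $u_{i+3}\in3J$. It is strictly larger than $I_i$. Let $J'$ be its half that contains $I_i$. Then $u_{i+3}\notin3J'$, so $u_{i+3}-u\ge|J_i^+|/2$. Hence

$$p_u(u+t_k)\le\pi_{i+3}+16a(J_i^+).$$

Moreover, $I_i$ is one of the last three members of $\mathcal D_k$ inside $J'$. So a given interval occurs as $J_i^+$ for at most six indices $i$.

In the same way $p_u(u-t_k)\ge\pi_{i-3}-16a(J_i^-)$, with intervals $J_i^-$ that obey the same count. The differences $\pi_{i+3}-\pi_{i-3}$ sum to at most $12L$. The omitted indices, at most six in number, contribute at most $12L$ to $M_k$. Therefore

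$$M_k\le192B_k,\qquad\text{where }B_k:=L+\sum_{j\le k}A_j.\tag{3.6}$$

*Step 3: decay.* Put $H_k:=t_kB_k+\sum_{j>k}t_jA_j$. By (3.5) and (3.6), we have $H_k\le10^4\mu\,t_kB_k$. Consequently,

$$H_k-H_{k+1}=\tfrac12t_kB_k\ge2\varepsilon H_k.$$

Thus $H_k\le H_0t_k^{2\varepsilon}$, and so $t_kM_k\le192H_0t_k^{2\varepsilon}$. The intervals $I\in\mathcal D_k$ with $m(I)>t_k^\varepsilon$ therefore have total length $O(t_k^\varepsilon)$. By the Borel–Cantelli lemma, almost every point belongs to only finitely many of these intervals. The assertion follows from monotonicity of $p_u$. □

**Theorem 3.1.** *Under* (A1) *and* (A2) *there is a set $\mathcal Z\subset\mathbb R^d$ of Lebesgue measure zero with the following property. For every regular pair $(x_0,u_0)$ with $u_0\notin\mathcal Z$, there is $\alpha>\frac12$ such that $\mathcal S$ is locally upper Hölder of degree $\alpha$ at $u_0$ for $x_0$.*

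**Proof.** Take balls $V$ and $W$ as in §2, and let $W_0$ be the closed ball concentric with $W$ and of half its radius. Countably many sets of the form $V\times\operatorname{int}W_0$ cover all feasible pairs at which (1.2) holds. Fix one of them. Fix also an admissible integer $\kappa$, an integer $\ell\ge1$, and a closed ball $B\subset V$ with rational center and radius.

Let $E$ be the set of $u\in W_0$ for which there is $x(u)\in B$ such that

$$R(x(u),u)=0\quad\text{and}\quad\|x-x(u)\|\le\ell R(x,u),\qquad\forall\,x\in B.\tag{3.7}$$

The point $x(u)$ is unique, and the graph of $x(\cdot)$ is compact. So $E$ is compact and $z(u):=Z(x(u),u)$ is continuous on $E$.

By Lemma 2.2(i), every regular pair satisfies $u_0\in E$ and $x_0=x(u_0)\in\operatorname{int}B$ for one of these countably many choices. It is therefore enough to treat almost every point of one set $E$.

Put $\mu:=16\ell^2$. By Lemma 2.2(ii),

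$$\|z(u)-z(u')\|^2\le\mu\Delta(z(u),u,u')^2,\qquad u,u'\in E.\tag{3.8}$$

Consider a chord $\sigma(s)=a+sb$, $s\in[0,1]$, of $W_0$. To each point $u\in E$ on the chord, associate the functions

$$s\mapsto\langle p(z(u),\sigma(s)),b\rangle\quad\text{and}\quad s\mapsto(P(z(u),\sigma(s)),\sigma(s)).$$

By (2.7), (3.8) and (2.8), they satisfy the hypotheses of Lemma 3.1. Take chords parallel to a coordinate vector $e_i$. The lemma and the subgradient inequality give

$$v(z(u),u+te_i)+v(z(u),u-te_i)-2v(z(u),u)=O(t^{1+\varepsilon})\tag{3.9}$$

for almost every point $u\in E$ of each chord. The points satisfying (3.9) form a Borel set. By Fubini's theorem, almost every point of $E$ satisfies (3.9) for all $i$.

Let $u_0$ be such a point, and put $x_0:=x(u_0)$ and $z_0:=z(u_0)$. The function

$$h\mapsto v(z_0,u_0+h)-v(z_0,u_0)-\langle p(z_0,u_0),h\rangle$$

is convex and nonnegative. It is $O(\|h\|^{1+\varepsilon})$ on the coordinate axes, and hence, by convexity, on a neighborhood of the origin. Its subgradients are then $O(\|h\|^\varepsilon)$, that is,

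$$\|p(z_0,u_0+h)-p(z_0,u_0)\|=O(\|h\|^\varepsilon).\tag{3.10}$$

Now let $u=u_0+h$ be any parameter near $u_0$, not necessarily in $E$, and let $x\in\mathcal S(u)\cap B$. Put $z:=Z(x,u)$ and $\Delta:=\Delta(z,u,u_0)$. By (3.7) at $u_0$ and Lemma 2.2(ii), we have $\|x-x_0\|\le2\ell\Delta$ and $\|z-z_0\|^2\le\mu\Delta^2$. Let $T:=16\mu$. Using (2.7), and then (2.8) twice, we obtain

$$\begin{aligned}\Delta^2&\le\langle p(z,u)-p(z,u_0),h\rangle\\&\le\langle p(z_0,u+Th)-p(z_0,u_0-Th),h\rangle+8T^{-1}\|z-z_0\|^2\\&\le C\|h\|^{1+\varepsilon}+\tfrac12\Delta^2,\end{aligned}$$

where the last step uses (3.10). Hence $\|x-x_0\|\le C\|h\|^{(1+\varepsilon)/2}$. □

**Remark 3.1.** In this proof one can take $\ell=\lceil1+2\sqrt{\kappa/c}\,\rceil$, where $\kappa$ is a sufficiently large integer and $c$ is the constant in (1.4). The gain $\alpha-\frac12$ is then at least an absolute constant times $\min\{1,c/\kappa\}$. It does not otherwise depend on $n$, $m$ or $d$.

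## 4. Solutions of prescribed Hölder degree.

We now show that the degree in Theorem 3.1 can be arbitrarily close to $\frac12$. Fix $\alpha\in(\frac12,1)$, and let $U$ be the closed unit ball of $\mathbb R^d$. Let $X:U\to\mathbb R^N$ be any mapping with

$$\|X(u)-X(u')\|\asymp\|u-u'\|^\alpha,\qquad u,u'\in U.\tag{4.1}$$

By Assouad's embedding theorem [1], such mappings exist for large $N$. For $d=1$ one can take $N=2$, using a curve of von Koch type. The set $\Gamma:=X(U)$ has Hausdorff dimension $d/\alpha$, so $N\ge d+1$.

We construct two functions. The first supplies convexity in $u$, and the second locates the point $X(u)$. Each is obtained by splitting a homogeneous function into dyadic pieces and smoothing the argument of each piece at its own scale. Let $t_k:=2^{-k}$, $k\in\mathbb Z$. Fix a smooth function $\chi$, supported in $[\frac12,2]$, such that $\sum_k\chi(t/t_k)=1$ for $t>0$.

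**Lemma 4.1.** *Put $s:=\|y-X(u)\|$. There is a function $g_1(y,u)$ on $\mathbb R^N\times U$ that vanishes where $s=0$, is smooth where $s>0$, and satisfies there*

$$\|D_y^iD_u^jg_1\|\le Cs^{2-i-j/\alpha}\quad(i+j\le2),\qquad D_u^2g_1\succeq C^{-1}s^{2-2/\alpha}I.\tag{4.2}$$

**Proof.** Let $\beta:=1/\alpha-1\in(0,1)$. On $\Gamma$ we have $\|X^{-1}(y)-X^{-1}(y')\|\le C\|y-y'\|^{1+\beta}$. By Whitney's extension theorem (Stein [17, Chapter VI, Theorem 4]), $X^{-1}$ extends to a mapping $\varphi:\mathbb R^N\to\mathbb R^d$ whose derivative is $\beta$-Hölder and vanishes on $\Gamma$. Functions of this kind go back to Whitney [18].

Define $\Phi(y):=(\varphi(y),\operatorname{dist}(y,\Gamma)^{1/\alpha})$. Its local Lipschitz constant at $y$ is at most $C\operatorname{dist}(y,\Gamma)^\beta$. We claim that

$$t:=\|\Phi(y)-(u,0)\|\asymp s^{1/\alpha}.\tag{4.3}$$

The upper bound follows by integrating along the segment from $X(u)$ to $y$. For the lower bound, let $X(u')$ be a point of $\Gamma$ nearest to $y$. Then $\|y-X(u')\|\le t^\alpha$, and $\|u-u'\|\le t+\|\varphi(y)-u'\|\le Ct$. Hence $s\le Ct^\alpha$.

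For $\eta\in(0,1)$, let $\Phi_k$ be the mollification of $\Phi$ at radius $\eta t_k^\alpha$. Within that distance of $y$, the mapping $\Phi$ has Lipschitz constant at most $C(t+t_k)^{1-\alpha}$. Therefore, at $y$,

$$\|\Phi_k-\Phi\|\le C\eta(t+t_k),\qquad\|D\Phi_k\|+\eta t_k^\alpha\|D^2\Phi_k\|\le C(t+t_k)^{1-\alpha},\tag{4.4}$$

with $C$ independent of $\eta$. Put $\psi(h):=\|h\|^{2\alpha}\chi(\|h\|)$ and

$$g_1(y,u):=\sum_{k\in\mathbb Z}t_k^{2\alpha}\,\psi\!\left(\frac{\Phi_k(y)-(u,0)}{t_k}\right).$$

For small $\eta$, (4.4) shows that the $k$th term vanishes near $(y,u)$ unless $t_k/4<t<4t_k$. The upper bounds in (4.2) now follow from (4.3), (4.4) and the chain rule.

If each $\Phi_k$ is replaced by $\Phi$, the sum becomes $t^{2\alpha}$, whose Hessian in $u$ is at least $2\alpha(2\alpha-1)t^{2\alpha-2}I$. By (4.4), this replacement changes the Hessian in $u$ by at most $C\eta t^{2\alpha-2}$, with $C$ independent of $\eta$. Since $\alpha>\frac12$, a small $\eta$ gives the lower bound in (4.2). □

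**Lemma 4.2.** *Put $r:=\|(y-X(u),w)\|$. There is a function $g_2(y,w,u)$ on $\mathbb R^N\times\mathbb R^N\times U$ that vanishes where $r=0$, is smooth where $r>0$, and satisfies there*

$$\|D_{(y,w)}^iD_u^jg_2\|\le Cr^{2-i-j/\alpha}\quad(i+j\le2),\qquad\|D_{(y,w)}^2(g_2-\langle y,w\rangle)\|\le\tfrac18.\tag{4.5}$$

**Proof.** Extend $X$ to an $\alpha$-Hölder mapping on $\mathbb R^d$, and let $X_k$ be its mollification at radius $(\eta t_k)^{1/\alpha}$. Then $\|X_k-X\|\le C\eta t_k$, and $\|D^jX_k\|\le C(\eta t_k)^{1-j/\alpha}$ for $j=1,2$. Put $\Psi(y,w):=\langle y,w\rangle\chi(\|(y,w)\|)$ and

$$g_2(y,w,u):=\sum_{k\in\mathbb Z}t_k^2\,\Psi\!\left(\frac{y-X_k(u)}{t_k},\frac w{t_k}\right).$$

For small $\eta$, only terms with $t_k/4<r<4t_k$ contribute. This gives the first estimate. Replacing each $X_k$ by $X$ turns the sum into $\langle y-X(u),w\rangle$ and changes its Hessian in $(y,w)$ by at most $C\eta$. This gives the second. □

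**Theorem 4.1.** *Let $\alpha\in(\frac12,1)$, and let $\xi:U\to\mathbb R^l$ be Hölder continuous of degree $\alpha$. Then there are an integer $n$, a closed convex set $Q\subset\mathbb R^n\times\mathbb R^d$ and an affine mapping $F:\mathbb R^n\to\mathbb R^n$ such that, with $G(x,u):=(x,u)$, the following hold for all $u,u'\in\operatorname{int}U$.*

(i) *The set $\mathcal S(u)$ consists of one point $\bar x(u)$, and $\bar x$ is uniformly regular at $u$.*

(ii) *For $q$ in a fixed neighborhood of zero, problem (2.11) has a unique solution, which is Lipschitz in $q$ uniformly in $u$.*

(iii) *The first $l$ coordinates of $\bar x(u)$ are $\xi(u)$, and*

$$\|\bar x(u)-\bar x(u')\|\asymp\|u-u'\|^\alpha.$$

*If $d=1$ and no coordinates are prescribed, one can take $n=5$.*

**Proof.** Append an Assouad embedding to $\xi$ to obtain a mapping $X$ satisfying (4.1). With constants $a_1,a_2>0$ to be chosen, define

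$$f(y,w,u):=a_1g_1(y,u)+g_2(y,w,u)+\tfrac12a_2\left(\|y\|^2+\|w\|^2\right).$$

Since $2\alpha>1$, estimates (4.2) and (4.5) show that $g_1$ and $g_2$ are continuously differentiable for $u\in\operatorname{int}U$. Their derivatives vanish where $s=0$ and $r=0$, respectively. The same estimates show that $\nabla_{(y,w)}f$ is Lipschitz in $(y,w)$, uniformly in $u$.

We first make $f$ convex. Where $s>0$, put $b:=s^{1-1/\alpha}$. Since $r\ge s$, we have $r^{1-1/\alpha}\le b$. We can therefore choose $a_1$ so that $D_u^2f\succeq b^2I$. For increments $k$ of $(y,w)$ and $h$ of $u$, the second differential of $f$ is then at least

$$b^2\|h\|^2-2Cb\|h\|\,\|k\|+(a_2-C)\|k\|^2,$$

where $C$ does not depend on $a_2$. This is nonnegative for $a_2:=C+C^2$.

The set $\{s=0\}\subset\mathbb R^{2N+d}$ has Hausdorff dimension at most $N+d/\alpha<2N+d-1$. Its projection onto any hyperplane thus has measure zero in that hyperplane. Hence every segment in $\mathbb R^{2N}\times U$ is a limit of segments in the interior that miss this set. By continuity, $f$ is convex on $\mathbb R^{2N}\times U$.

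Let $x:=(y,w,\rho)\in\mathbb R^{2N+1}$. With one more constant $a_3>0$, put

$$Q:=\{(x,u):u\in U,\ f(y,w,u)\le\rho\},\qquad F(x):=(a_2y+a_3w,\ a_2w,\ -1).$$

For $u\in\operatorname{int}U$, increasing $\rho$ moves any feasible pair into the interior of $Q$. So (1.2) holds.

Write $q=(q_1,q_2,q_3)$ and $\nu:=1-q_3$. For $\nu>0$, problem (2.11) says that $\rho=f(y,w,u)$ and

$$H_\nu(y,w):=\left(\nu\nabla_wf-a_2w,\ \ w+a_3^{-1}(a_2y-\nu\nabla_yf)\right)=(q_2,\,-a_3^{-1}q_1).\tag{4.6}$$

The first component of $H_\nu$ equals $\nu\nabla_wg_2+(\nu-1)a_2w$. By (4.5), for $\nu$ near $1$ the difference between $H_\nu$ and the identity has Lipschitz constant at most $\frac18+C|\nu-1|+C/a_3$. Choose $a_3$ large and $|q_3|$ small, so that this constant is at most $\frac12$.

By the contraction principle, $H_\nu$ is then a bijection of $\mathbb R^{2N}$ whose inverse has Lipschitz constant at most $2$. On bounded sets, $H_\nu$ is also Lipschitz in $\nu$, uniformly in $u$. This proves (ii).

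Finally, $H_1(X(u),0)=0$. Hence

$$\bar x(u)=\left(X(u),\ 0,\ \tfrac12a_2\|X(u)\|^2\right).$$

Assertion (iii) follows from (4.1), and (i) follows from Lemma 2.3. □

**Remark 4.1.** The solution in Theorem 4.1 is nowhere differentiable, although it is strongly regular in the sense of Robinson [11] for each fixed $u$. The boundary of $Q$ is continuously differentiable along the solution, and the multiplier is unique. The construction uses a nonmonotone and nonsymmetric $F$. We do not know whether degrees close to $\frac12$ can hold everywhere when $F$ is a gradient.

**Remark 4.2.** For $0<\alpha<1$, the Weierstrass function $\sum_{k\ge0}2^{-k\alpha}\cos(2^ku)$ is Hölder of degree $\alpha$ and has no larger degree at any point (Hardy [8]). By Theorems 3.1 and 4.1, it is a coordinate of a continuous branch of regular pairs over an interval, for some system (1.1), if and only if $\alpha>\frac12$.

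## 5. The modulus of continuity at a given parameter.

At an exceptional parameter the rate $\sqrt t$ can occur, as the example in §1 shows. Uniform regularity excludes it at every parameter. For a selection $\bar x$ defined near $u_0$, let

$$\omega(t):=\sup_{\|u-u_0\|\le t}\|\bar x(u)-\bar x(u_0)\|.$$

It matters here that $u_0$ is fixed. When both parameters vary, the exact rate $\sqrt t$ appears already in the quadratic program of Robinson [12].

**Theorem 5.1.** (i) *Suppose that* (A1) *and* (A2) *hold and that $\bar x$ is uniformly regular at $u_0\in\mathbb R^d$. Then, for small $\tau>0$,*

$$\int_0^\tau\left(\frac{\omega(t)}{\sqrt t}\right)^{d+1}\frac{dt}t<\infty.\tag{5.1}$$

*In particular, $\omega(t)=o(\sqrt t)$.*

(ii) *Let $\omega_0:(0,1]\to(0,\infty)$ satisfy (5.1), and suppose that $\omega_0(t)/\sqrt t$ is nondecreasing. Then there is a system (1.1), with $n=2$, constant $F$ and $G(x,u)=(x,u)$, whose unique solution is uniformly regular at $u_0=0$ and satisfies $\omega\ge\omega_0$ on $(0,1]$.*

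**Proof.** (i) Use the construction of §2 at $(x_0,u_0)$, where $x_0:=\bar x(u_0)$. Take $\kappa$ large and put $z_0:=Z(x_0,u_0)$. For small $h$, apply Lemma 2.2 with $x=x_0$, $u=u_0$, $u^*=u_0+h$ and $x^*=\bar x(u^*)$. Together with (2.1) for $\theta=\frac12$, it gives

$$\|\bar x(u_0+h)-x_0\|^2\le16\ell^2\,[\phi(h)-2\phi(h/2)],\tag{5.2}$$

where $\phi(h):=v(z_0,u_0+h)-v(z_0,u_0)$.

Extend $\phi$ from a ball about the origin to a convex function on $\mathbb R^d$ with a Lipschitz constant $L>0$. Put $g(h):=\phi(h)/L+2\|h\|$. Then $g$ is convex with Lipschitz constant $3$, and $\|h\|\le g(h)\le3\|h\|$. The bracket in (5.2) equals $Le(h)$, where $e(h):=g(h)-2g(h/2)\ge0$.

The compact convex sets $\Omega_t:=\{h:g(th)\le t\}$ contain the origin, lie in the unit ball $U$, and increase as $t$ decreases. Suppose that $t/2\le\|h\|\le t$. Put $s:=g(h)\le3t$ and $s':=g(h/2)\ge t/4$. The point $a:=h/(2s')$ belongs to $\Omega_{s'}\subset\Omega_{t/4}$. By convexity,

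$$g(sa)\ge\frac{s^2}{2s'}=\frac{s^2}{s-e(h)}\ge s+e(h).$$

Since $\Omega_{4t}\subset\Omega_s$, it follows that

$$1\ge\delta:=\operatorname{dist}(a,\Omega_{4t})\ge\frac{e(h)}{3s}\ge\frac{e(h)}{9t}.$$

We now pass to parallel bodies, a device familiar from the approximation of convex sets (Dudley [5]). By separation, the ball $a+U$ contains a cap of height $\delta$ whose interior misses $\Omega_{4t}+U$. This cap has volume at least $C^{-1}\delta^{(d+1)/2}$. Put

$$\epsilon_k:=\sup\{2^ke(h):2^{-k-1}\le\|h\|\le2^{-k}\}.$$

We have shown that

$$\epsilon_k^{(d+1)/2}\le C\left[\operatorname{vol}(\Omega_{2^{-k-2}}+U)-\operatorname{vol}(\Omega_{2^{-k+2}}+U)\right].$$

The right sides telescope, so $\sum_{k\ge0}\epsilon_k^{(d+1)/2}<\infty$. By (5.2), for large $k$,

$$2^k\omega(2^{-k})^2\le C\sup_{j\ge k}2^{k-j}\epsilon_j.$$

Raise this to the power $(d+1)/2$, replace the supremum by a sum, and sum over $k$. The resulting series converges. Since $\omega$ is nondecreasing, both assertions of (i) follow.

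(ii) Let $\tau_k:=8^{-k}$ and $\delta_k:=\omega_0(\tau_{k-1})^2/\tau_k$ for $k\ge1$. The sequence $\delta_k$ is nonincreasing, and $\sum_k\delta_k^{(d+1)/2}<\infty$.

Divide the indices into consecutive blocks as follows. If block $i$ starts at the index $k_i$, put $\sigma_i:=\delta_{k_i}$. Choose a maximal set of unit vectors in $\mathbb R^d$ whose pairwise scalar products are at most $1-3\sigma_i$. Give the block one index $k$ for each of these vectors, and denote that vector by $\theta_k$. By maximality, the block has at least $C^{-1}\sigma_i^{-(d-1)/2}$ indices.

If $\sigma_{i+1}\ge\sigma_i/2$, then $\sigma_i$ is at most $C$ times the sum of $\delta_k^{(d+1)/2}$ over block $i$. The remaining $\sigma_i$ decrease at least geometrically. Hence $\sum_i\sigma_i<\infty$.

For $k$ in block $i$, define

$$\eta_k:=\sigma_i,\qquad y_k:=\sqrt{\eta_k\tau_k},\qquad b_k:=1+3\sum_{l\ge i}\sigma_l.$$

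We claim that

$$b_j-3\eta_j-b_k\langle\theta_k,\theta_j\rangle+\eta_k\tau_k/\tau_j\ge0,\qquad j\ne k.\tag{5.3}$$

Within one block, this follows from the choice of the vectors and from $b_j\ge1$. If $k$ is in a later block than $j$, it follows from $b_j-b_k\ge3\eta_j$. If $k$ is in an earlier block, then

$$b_k-b_j+3\eta_j\le3(j-k+1)\eta_k\le8^{j-k}\eta_k,$$

which proves the claim.

For $y\in\mathbb R$ and $u\in\mathbb R^d$, put

$$f(y,u):=\max\left\{y^2,\ \sup_k\left[(y-y_k)^2+b_k\langle\theta_k,u\rangle-2y_k^2\right]\right\}.$$

The function $f(y,u)-y^2$ is jointly convex and Lipschitz. Let $x:=(y,\rho)$, $Q:=\{(x,u):f(y,u)\le\rho\}$ and $F:=(0,-1)$. Condition (1.2) holds at all feasible pairs.

For small $q$, problem (2.11) amounts to minimizing $(1-q_2)f(y,u)-q_1y$ and setting $\rho=f(y,u)$. By strong convexity, its solution is unique, continuous in $u$, and Lipschitz in $q$ uniformly for bounded $u$. So Lemma 2.3 applies.

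At $u=0$ the minimizer of $f(\cdot,u)$ is $y=0$. At $(y,u)=(y_j,\tau_j\theta_j)$, the maximum defining $f$ is attained by the $j$th term. This follows from (5.3), from $(y_j-y_k)^2\le y_j^2+y_k^2$, and from $b_j\ge3\eta_j$. Since $y_j$ minimizes that term, it also minimizes $f(\cdot,\tau_j\theta_j)$. Consequently, for $\tau_j\le t\le\tau_{j-1}$,

$$\omega(t)\ge y_j\ge\omega_0(\tau_{j-1})\ge\omega_0(t).\qquad\square$$

**Remark 5.1.** With $d$ parameters, a uniformly regular solution can satisfy $\omega(t)\ge\sqrt t\,(\log(1/t))^{-\beta}$ for all small $t$ if and only if $\beta>1/(d+1)$. The systems in part (ii) are optimality conditions (Rockafellar [13]) of strongly convex problems in one variable. So this threshold is the same for convex optimization as for nonmonotone variational inequalities. The two classes differ at typical parameters, as a comparison of [14] with Theorem 4.1 shows.
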